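# Transfer Learning for Nonlinear Spatial Autoregressive Models: Minimax Rates and Complementary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for spatial data pools regions with different networks, yet existing theory values a region by its sample size. We determine what a network is worth when the spillover function of a spatial autoregressive (SAR) model is nonparametric. Two numbers decide it. The *exposure* $N$ is the sum of the squared spatial weights. The *feedback* $F$ is the sum of the squared effects that units have on themselves through the network. In the Gaussian model with an increasing, $s$-smooth spillover function, the minimax squared error is of order
$$\min\{N^{-2s/(2s+1)},\ (NF)^{-1/2}\}$$
on every stable row-normalized network, whether directed or undirected, sparse or dense. Under transfer, $N$ and $F$ add separately over the target and the informative sources, and we find the exact cost of dissimilar sources. Because the rate contains a product, networks are complements. A source that is less informative than the target can still reduce the target's error by a polynomial factor. An explicit two-stage estimator attains the rate without sample splitting.

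## 1 Introduction

A U.S. state has about sixty counties, too few to fit a rich spatial model of its vote. Zeng, Zhong and Xu (2024) therefore proposed to borrow data from other states. They brought the two-stage transfer method of Bastani (2021), Li, Cai and Li (2022) and Tian and Feng (2023) to the linear SAR model. In their theory a source is informative if its coefficients are close to those of the target, and its contribution is its sample size. The networks appear only in regularity conditions.

What distinguishes spatial transfer, however, is that every source comes with its own network. One would like to know which networks are worth borrowing from, and whether the answer depends on the network one already has. The question matters most when the spillover mechanism is not assumed to be linear. A linear spatial coefficient is then only an average slope, and it can differ between two states that obey the same mechanism.

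Hoshino (2022) introduced the model in which each neighbor's outcome enters through an unknown function, and estimated it by sieve instrumental variables. Later work tests linearity of spatial interaction (Gupta, Lee and Rossi, 2024) or treats the peer response as a nonparametric instrumental regression (Tchuente, 2026). Such regressions are ill-posed in general (Chen and Christensen, 2018). For the linear model, Lee (2004) showed that large degrees can slow estimation. Hoshino (2025) transfers policy effects between networks in a potential-outcome model. We know of no earlier result that gives the minimax rate of a nonparametric SAR model as a function of its networks.

This paper makes three contributions. First, in theory, we find that rate for any fixed number of stable networks and any level of dissimilarity between target and sources. The upper and lower bounds match without logarithmic factors. On a single $d$-regular graph with $n$ units, for example, the rate is $\min\{(d/n)^{2s/(2s+1)},\,d^{3/2}/n\}$. Second, we show that networks are complements. A sparse target and a dense source that each allow squared error $n_0^{-1}$ together allow $n_0^{-1-1/(4s)}$. Third, in methodology, we give an optimal estimator that learns the low frequencies of the spillover function from one network and the high frequencies from another.

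Several ingredients have precedents. Regressing a covariate on the outcomes is inverse regression (Li, 1991). Identification through the Jacobian of a simultaneous system goes back to Matzkin (2008) and Berry and Haile (2018). Our slope estimator is a network counterpart of the ratio estimator of Horowitz (1996) for transformation models. Hall and Yatchew (2007) showed that data on derivatives accelerate nonparametric regression. Two samples can also outperform the better of them under covariate shift, by covering different regions of the covariate space (Schmidt-Hieber and Zamolodtchikov, 2024). Here no derivative is observed and all datasets cover the same range of outcomes. The gain comes from the networks alone.

Section 2 gives the model, Section 3 the estimator and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Materials.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms. Matrix inequalities are entrywise, and functions act on vectors coordinatewise. The centering matrix is $\Pi=I-\mathbf 1\mathbf 1^\top/n$. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms, and the loss is
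$$\|\varphi\|=\inf_{x\in\mathbb R}\|\varphi-x\|_{L^2[-2,2]}.$$
The constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O_{\mathbb P}$ depend only on the model constants $a,\rho,s,\Lambda,K$ below. In particular, they are uniform over networks.

## 2 Problem and Model Settings

### 2.1 Model settings

We observe a target dataset $k=0$ and source datasets $k=1,\dots,K$, with $K$ fixed. Dataset $k$ is one cross-section $(Y^{(k)},Z^{(k)})$ of $n_k$ units, with a known weight matrix $W^{(k)}$, and
$$Y^{(k)}=\alpha_k\mathbf 1+W^{(k)}f_k(Y^{(k)})+b_kZ^{(k)}+V^{(k)}.\tag{1}$$
The goal is to estimate the target's spillover function $f_0$. The linear SAR model is the case $f_k(y)=\lambda_ky$. A network need not be connected, so many small networks with common parameters form one dataset.

Fix $0<a<\rho<1$, an integer $s\ge2$ and $\Lambda\ge1$. Let $\mathcal F$ be the set of $f\in C^s(\mathbb R)$ such that
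$$a\le f'\le\rho,\qquad |f^{(r)}|\le\Lambda\ \ (2\le r\le s),\qquad f''=0\text{ outside }[-1,1],\qquad \int_{-2}^2f=0 .$$
The last condition only separates $f$ from the intercept. Any other fixed interval can be rescaled to $[-1,1]$.

An index set $\mathcal A\ni0$ is *informative at level $h\ge0$* if $\|f_k-f_0\|\le h$ for all $k\in\mathcal A$. The parameters $(\alpha_k,b_k)$, the error variances and the networks need not be similar.

### 2.2 Exposure and feedback

For a weight matrix $W$, define
$$\kappa_j=[(I-aW)^{-1}]_{jj}-1=\sum_{r\ge2}a^r(W^r)_{jj},\qquad N=\|W\|_{\rm F}^2,\qquad F=\sum_j\kappa_j^2 .$$
Thus $\kappa_j$ is the part of a shock to unit $j$ that returns to $j$ at the smallest admissible slope. Let $N_k,F_k$ be these indices for $W^{(k)}$, and put
$$R(N,F)=\min\{N^{-2s/(2s+1)},(NF)^{-1/2}\},$$
$$R_k=R(N_k,F_k),\qquad R_{\mathcal A}=R\Big(\sum_{k\in\mathcal A}N_k,\sum_{k\in\mathcal A}F_k\Big).$$

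## 3 Statistical Methodology

### 3.1 Estimation with known informative source data

Let $e_\nu(y)=\sin\{\nu\pi(y+1)/2\}\mathbb 1\{|y|\le1\}$ for $\nu\ge1$. Let $\mathcal G$ be the space of Lipschitz functions that are affine on $(-\infty,-1]$ and on $[1,\infty)$. Every $\varphi\in\mathcal G$ has the expansion
$$\varphi=\text{const}+\ell+\sum_{\nu\ge1}\theta_\nu(\varphi)e_\nu,\qquad\theta_\nu(\varphi)=\frac2{\nu\pi}\int_{-1}^1\varphi'(y)\cos\frac{\nu\pi(y+1)}2\,dy,\tag2$$
where $\ell$ is a linear combination of $y$, $(y-1)_+$ and $(-y-1)_+$. Let $\mathcal S_m$ be the span of these three functions and $e_1,\dots,e_m$.

**The transferring stage.** This stage has three components. We drop the dataset index while describing them. The tuning constants $c_0,c_1>0$ are small and depend only on the model constants.

*Calibration.* Let $\bar m=\lfloor c_0N^{1/4}\rfloor$. Regress $Z$ on $\mathbf 1$, $Y$ and $\{W\varphi(Y):\varphi\in\mathcal S_{\bar m}\}$ by least squares. Let $\hat\gamma$ be the coefficient of $Y$ and $\hat v$ the mean squared residual. Set $\hat b=(1-\hat v)/\hat\gamma$.

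*Feedback step.* Let $w_j=\kappa_j/F$. For bounded $\chi$ supported in $[-1,1]$, write $\bar\chi(y)=\int_{-\infty}^y\chi$ and
$$T_0(\chi)=\sum_jw_j\chi(Y_j),\quad T_1(\chi)=\sum_jw_j\bar\chi(Y_j)Z_j,\quad T_2(\chi)=\sum_jw_j\bar\chi(Y_j)(W^\top Z)_j .$$
We will show that $T_1(\chi)-bT_0(\chi)-T_2(\chi f')$ has mean zero. Divide $[-1,1]$ into $\lceil\sqrt F\rceil$ bins of equal length $\Delta$, and estimate $f'$ on the bin $Q$ by
$$\hat d_Q=\frac{T_1(\mathbb 1_Q)-\hat b\,T_0(\mathbb 1_Q)}{\max\{T_2(\mathbb 1_Q),\,c_1\Delta\}}.$$
Substituting this step function for $\varphi'$ in (2) gives coefficients $\tilde\theta_\nu$.

*Exposure step.* Given $m$ and an offset function $\tilde f$, regress $Y-Z/\hat\gamma-W\tilde f(Y)$ on $\mathbf 1$ and $\{W\varphi(Y):\varphi\in\mathcal S_m\}$. Call the fitted function $\hat\varphi$.

**The debiasing stage.** The transferred estimate is pulled back into a confidence ball computed from the target alone.

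> **Algorithm 1.** Input: the datasets in $\mathcal A$ and a constant $t$.
>
> 1. Let $k_N$ maximize $N_k$ and $k_F$ maximize $F_k$ over $\mathcal A$. Put $N=N_{k_N}$ and $F=F_{k_F}$, and calibrate both datasets.
> 2. Set $m=\lceil\min\{\sqrt{N/F},\,N^{1/(2s+1)}\}\rceil$ and $\bar m=\lfloor c_0N^{1/4}\rfloor$.
> 3. If $F\ge N^{(2s-1)/(2s+1)}$, run the feedback step on dataset $k_F$ and set $\tilde f=\sum_{m<\nu\le\bar m}\tilde\theta_\nu e_\nu$. Otherwise set $\tilde f=0$.
> 4. Run the exposure step on dataset $k_N$. Let $\hat f_{\mathcal A}$ be the $\|\cdot\|$-projection of $\hat\varphi+\tilde f$ onto the closure $\bar{\mathcal F}$ of $\mathcal F$.
> 5. Output the projection $\hat f$ of $\hat f_{\mathcal A}$ onto $\{g\in\bar{\mathcal F}:\|g-\hat f_{\{0\}}\|\le t\sqrt{R_0}\}$.

Here $\hat f_{\{k\}}$ denotes the result of steps 1–4 applied to dataset $k$ alone. The datasets $k_N$ and $k_F$ may coincide. If a step is undefined, any element of $\mathcal F$ is returned.

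### 3.2 A transferable source detection algorithm

When $\mathcal A$ is unknown, we run Algorithm 1 with
$$\widehat{\mathcal A}=\big\{k:\|\hat f_{\{k\}}-\hat f_{\{0\}}\|\le2t(\sqrt{R_0}+\sqrt{R_k})\big\}.$$

## 4 Theoretical results

### 4.1 Minimax rate when $\mathcal A$ is known

**Assumption 1 (Networks).** Each $W^{(k)}$ is non-random and nonnegative, has zero diagonal and unit row sums, and satisfies $\|(I-\rho W^{(k)})^{-1}\|_{\rm op}\le\Lambda$.

**Assumption 2 (Covariate and errors).** All entries of the vectors $Z^{(k)}$ and $V^{(k)}/\sigma_k$ are independent standard normal variables. The unknown parameters satisfy $|\alpha_k|\le\Lambda$ and $b_k,\sigma_k\in[\Lambda^{-1},\Lambda]$.

**Assumption 3 (Spillover functions).** Each $f_k$ belongs to $\mathcal F$.

*Remark 1.* Assumption 1 is implied by the usual row- and column-sum bounds. Unlike Zeng, Zhong and Xu (2024), we do not require $N_k\asymp n_k$, so dense networks are allowed. Assumption 2 covers a Gaussian design $X\beta$ of any dimension with no sparsity. Take $Z$ to be one standardized covariate whose covariance with $X\beta$ is bounded away from zero, and absorb the rest of $X\beta$ into $V$.

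**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold and let $\mathcal A$ be informative at level $h$. For every $\varepsilon>0$ there is $t_\varepsilon$, depending only on $\varepsilon$ and the model constants, such that for all $t\ge t_\varepsilon$,*
$$\mathbb P\big\{\|\hat f_{\mathcal A}-f_0\|\le t(\sqrt{R_{\mathcal A}}+h)\big\}\ge1-\varepsilon,$$
$$\mathbb P\big\{\|\hat f-f_0\|\le2t\min(\sqrt{R_0},\ \sqrt{R_{\mathcal A}}+h)\big\}\ge1-2\varepsilon .$$

**Theorem 2 (Lower bound).** *Fix any networks satisfying Assumption 1, any $\mathcal A\ni0$ and any $h\ge0$. Then*
$$\inf_{\check f}\ \sup\ \mathbb P\Big\{\|\check f-f_0\|^2\ge c\big[R_{\mathcal A}+\min(h^2,R_0)\big]\Big\}\ge\frac14 .$$
*The infimum is over all estimators. The supremum is over the parameters that satisfy Assumptions 2–3 and make $\mathcal A$ informative at level $h$.*

Since $R_{\mathcal A}\le R_0$, the two bounds match. The minimax squared error is of order
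$$\boxed{R_{\mathcal A}+\min(h^2,R_0)}$$
and Algorithm 1 attains it without knowing $h$. The lower bound holds for each collection of networks separately, so no other feature of the networks affects the rate.

*Remark 2.* The formula has a simple informal explanation. The neighbors of a unit respond to $f$, while the Jacobian of system (1) involves $f'$. The information about frequency $\nu$ is therefore of order $N+F\nu^2$, and $\sum_\nu(N+F\nu^2)^{-1}\asymp(NF)^{-1/2}$. In this regime neither the rate nor the cutoff $m$ depends on $s$.

*Remark 3.* By (8) below, $N_0\|\hat f-f_0\|^2$ has the same order as the mean squared error of the centered spillover term $\Pi W\hat f(Y)$ on a fresh target cross-section, once $N_0$ exceeds a constant.

### 4.2 Rates on particular networks

In this subsection $W$ is the row-normalized adjacency matrix of an undirected graph, and $\Lambda$ is large enough for Assumption 1.

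**Corollary 1 (Degree).** *On one $d$-regular graph with $n$ units, the minimax squared error is of order*
$$d^{3/2}/n\quad\text{if }d\le n^{2/(2s+3)},\qquad\qquad(d/n)^{2s/(2s+1)}\quad\text{otherwise.}$$

**Corollary 2 (Complementary networks).** *Let $K=1$ and $f_1=f_0$. Let the target graph have bounded degrees. Let the source graph be $d$-regular, with $N_1=n_1/d$ and $d\ge N_1^{2/(2s+1)}$. If $n_0\le N_1\le n_0^{1+1/(2s)}$, the minimax squared errors have the following orders.*

| Data used | Minimax squared error |
|---|---|
| Target alone | $n_0^{-1}$ |
| Source alone | $N_1^{-2s/(2s+1)}\ \ge n_0^{-1}$ |
| Both | $(n_0N_1)^{-1/2}$ |

Throughout this range the source is no better than the target, yet it divides the target's squared error by $\sqrt{N_1/n_0}$. At the upper end, two datasets that each give $n_0^{-1}$ combine to give $n_0^{-1-1/(4s)}$. No assignment of an effective sample size to each dataset can describe this, because adding two such sizes at most doubles the larger one.

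### 4.3 Detection consistency

**Theorem 3.** *Let Assumptions 1–3 hold, let $t\ge t_\varepsilon$, and put $r_k=t(\sqrt{R_0}+\sqrt{R_k})$. With probability at least $1-(K+1)\varepsilon$, both of the following hold.*

*(i) $\widehat{\mathcal A}$ contains every $k$ with $\|f_k-f_0\|\le r_k$, and no $k$ with $\|f_k-f_0\|>3r_k$.*

*(ii) The estimator based on $\widehat{\mathcal A}$ satisfies $\|\hat f-f_0\|\le2t\sqrt{R_0}$, whatever the sources are.*

When informative and uninformative sources are separated as in (i), the estimator based on $\widehat{\mathcal A}$ coincides with that of Theorem 1 on this event. Letting $t\to\infty$ gives detection consistency.

## 5 Conclusion

For a nonparametric spillover function, the value of a spatial dataset is a pair of numbers, exposure and feedback. The two add separately across datasets and multiply in the risk. A useful source is therefore one that supplies what the target lacks.

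Our results assume Gaussian covariates and errors, a fixed number of datasets, and an increasing spillover function with affine tails. We have not removed these conditions, and we do not claim that the separation in Theorem 3 is optimal.

## Supplementary Materials

### S1 Preliminaries

We use three standard facts about $U\sim N(0,\tau^2I)$. Let $\Phi$ be a function and $u$ a vector field, both locally Lipschitz with polynomially bounded gradients. Put $\delta(u)=\tau^{-2}U^\top u-\operatorname{div}u$. Then
$$\mathbb E[\Phi\,\delta(u)]=\mathbb E[u^\top\nabla\Phi],\qquad\mathbb E\,\delta(u)^2\le\tau^{-2}\mathbb E|u|^2+\mathbb E\|\nabla u\|_{\rm F}^2\tag3$$
(Nualart, 2006, Section 1.3). The Poincaré inequality states that $\operatorname{Var}\Phi\le\tau^2\mathbb E|\nabla\Phi|^2$. If $\Phi$ is $L$-Lipschitz, then $\mathbb P(|\Phi-\mathbb E\Phi|>x)\le2e^{-x^2/(2\tau^2L^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorems 3.20 and 5.6).

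Sections S1–S3 concern one dataset. Put $U=bZ+V$ and $\tau^2=b^2+\sigma^2$. Equation (1) is a contraction in the maximum norm, so $U\mapsto Y$ is a bijection. Its Jacobian is
$$M=(I-WD)^{-1},\qquad D=\operatorname{diag}f'(Y).$$
The Neumann series gives $(I-aW)^{-1}\le M\le\bar M:=(I-\rho W)^{-1}$. Hence $\|M\|_{\rm op}\le\Lambda$ and $\|W\|_{\rm op}\le\Lambda/\rho$. The row sums of $\bar M$ are bounded, so $\mathbb EY_j^2\le C$.

Let $\omega_j$ be the Euclidean norm of column $j$ of $W$. Then $\sum_j\omega_j^2=N$ and $(W^r)_{jj}\le\max_lW_{lj}\le\omega_j$. Consequently
$$\kappa_j\le(MW)_{jj}\le C\omega_j,\qquad0\le M_{jj}-1\le C\omega_j,\qquad F\le CN,\qquad1\le N\le n.\tag4$$

We also need two facts about expansion (2). A function $\text{const}+\ell$ is determined by its values on $1\le|y|\le2$, and the $e_\nu$ are orthonormal. Therefore
$$\|\varphi\|^2\asymp\operatorname{Lip}(\ell)^2+\sum_\nu\theta_\nu(\varphi)^2\quad\text{on }\mathcal G,\qquad\operatorname{Lip}(\varphi)\le Cm^{3/2}\|\varphi\|\quad\text{on }\mathcal S_m.\tag5$$
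For $f\in\mathcal F$, the derivatives of orders $2,\dots,s$ vanish at $\pm1$. Repeated integration by parts and Bessel's inequality give
$$\sum_{\nu>m}\theta_\nu(f)^2\le Cm^{-2s}.\tag6$$

**Lemma 1 (Marginal densities).** *Each $Y_j$ has a density $p_j$, and the following hold.*

*(a) $\mathbb E\big[|\varphi(Y_j)|\{1+U_j^2+(W^\top U)_j^2+(W^\top Z)_j^2\}\big]\le C\|\varphi\|_1$ for every integrable $\varphi$.*

*(b) $p_j\ge c$ on $[-2,2]$, and $p_j$ is $C$-Lipschitz.*

*(c) There is a constant $\mu$ such that $Y^*=\mu\mathbf 1+U$ satisfies $\mathbb E|Y-Y^*|^2\le CN$. If $p^*$ is the $N(\mu,\tau^2)$ density, then $\sum_j\sup_{[-2,2]}|p_j-p^*|^2\le CN$.*

*Proof.* Condition on $(Z_l,V_l)_{l\ne j}$. This fixes $(W^\top U)_j$ and $(W^\top Z)_j$, because $W_{jj}=0$. By (4), $Y_j=U_j+\xi_j(U_j)$ with $0\le\xi_j'\le C\omega_j$. The conditional density of $Y_j$ at $y$ is
$$\frac{\phi_\tau(x)}{1+\xi_j'(x)},\qquad\text{where }x+\xi_j(x)=y\tag7$$
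and $\phi_\tau$ is the $N(0,\tau^2)$ density. Part (a) follows because $(1+x^2)\phi_\tau(x)$ is bounded and $\omega_j\le C$.

We have $|x|\le|y|+|\xi_j(0)|$ and $\mathbb E|\xi_j(0)|\le\mathbb E|Y_j|+C\,\mathbb E|U_j|\le C$. Markov's inequality and (7) give the lower bound in (b).

Next, let $\chi$ be a smooth test function and $u=\chi(Y_j)(I-WD)_{\cdot j}$. Then
$$\operatorname{div}u=\chi'(Y_j)-\chi(Y_j)f''(Y_j)(MW)_{jj}.$$
Since $\mathbb E\delta(u)=0$, part (a) gives $|\int\chi'p_j|\le C\|\chi\|_1$. Thus $p_j$ has a $C$-Lipschitz version.

For (c), let $\mu$ solve the contraction equation $\mu=\alpha+\mathbb Ef(\mu+U_1)$. Since $W\mathbf 1=\mathbf 1$,
$$Y-Y^*=W\{f(Y)-f(Y^*)\}+W\{f(Y^*)-\mathbb Ef(Y^*)\}.$$
The first term equals $W\tilde D(Y-Y^*)$ for a diagonal $\tilde D$ with entries in $[a,\rho]$. The vector $f(Y^*)$ has independent coordinates. Hence $\mathbb E|Y-Y^*|^2\le C\Lambda^2N$.

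Finally, (7) differs from $p^*(y)=\phi_\tau(y-\mu)$ by at most $C\omega_j+C|\xi_j(x)-\mu|$, and
$$|\xi_j(x)-\mu|\le|Y_j-Y_j^*|+C\omega_j|x-U_j|.$$
Taking expectations gives $\sup_{[-2,2]}|p_j-p^*|\le C\omega_j+C\,\mathbb E|Y_j-Y_j^*|$. Square this and sum over $j$. ∎

### S2 Additive statistics and the regression design

The next lemma shows that the outcomes behave like independent variables in additive statistics, even for rapidly oscillating summands.

**Lemma 2.**

*(a) If the $\varphi_j$ are bounded and supported in $[-1,1]$, then $\operatorname{Var}\sum_j\varphi_j(Y_j)\le C\sum_j\|\varphi_j\|_2^2$.*

*(b) If the $\varphi_j$ are Lipschitz, then $\operatorname{Var}\sum_j\varphi_j(Y_j)\ge c\sum_j\|\varphi_j\|^2$.*

*Proof.* (a) As in Section 3.1, a bar denotes the antiderivative. Let
$$u=(\bar\varphi_j(Y_j))_j-W\big(\overline{\varphi_jf'}(Y_j)\big)_j .$$
Then $\nabla u=(I-WD)\operatorname{diag}(\varphi_j(Y_j))M$, whose trace is $\sum_j\varphi_j(Y_j)$. Therefore
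$$\sum_j\varphi_j(Y_j)=\tau^{-2}U^\top u-\delta(u).$$
Both $\mathbb E|u|^2$ and $\mathbb E\|\nabla u\|_{\rm F}^2$ are at most $C\sum_j\|\varphi_j\|_2^2$, so (3) bounds the variance of $\delta(u)$. The gradient of $U^\top u$ is
$$u+M^\top\operatorname{diag}(\varphi_j(Y_j))(I-DW^\top)U.$$
The Poincaré inequality and Lemma 1(a), applied to $\varphi_j^2$, bound its variance in the same way.

(b) We may assume $\int_{-2}^2\varphi_j=0$. Put $\chi_j(y)=-p_j(y)^{-1}\int_{-2}^y\varphi_j$ on $[-2,2]$, and $\chi_j=0$ elsewhere. By Lemma 1(b), $\chi_j$ is Lipschitz and $\|\chi_j\|_2+\|\chi_j'\|_2\le C\|\varphi_j\|$.

Take $u=(I-WD)(\chi_j(Y_j))_j$, so that $Mu=(\chi_j(Y_j))_j$. By (3) and integration by parts,
$$\mathbb E\Big[\delta(u)\sum_j\varphi_j(Y_j)\Big]=\sum_j\int\varphi_j'\chi_jp_j=\sum_j\|\varphi_j\|^2 .$$
Moreover,
$$\nabla u=\big[(I-WD)\operatorname{diag}(\chi_j'(Y_j))-W\operatorname{diag}(f''(Y_j)\chi_j(Y_j))\big]M,$$
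so $\mathbb E\delta(u)^2\le C\sum_j\|\varphi_j\|^2$. Since $\mathbb E\delta(u)=0$, the Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 3.** *If $N$ exceeds a constant, then for each $x\in\mathbb R$ and $\varphi\in\mathcal G$,*
$$\mathbb E\,|\Pi\{xY+W\varphi(Y)\}|^2\asymp nx^2+N\|\varphi\|^2.\tag8$$
*If $c_0$ is small enough, then with probability tending to one as $N\to\infty$,*
$$|\Pi\{xY+W\varphi(Y)\}|^2\asymp nx^2+N\|\varphi\|^2\quad\text{for all }x\in\mathbb R,\ \varphi\in\mathcal S_{\bar m}.\tag9$$

*Proof.* Write $\varphi=\text{const}+\ell+\varphi^\circ$ as in (2), and note that $\Pi W\mathbf 1=0$.

For the upper bound in (8), first $\mathbb E|Y|^2\le Cn$. Replacing $Y$ by $Y^*$ and using Lemma 1(c) gives $\mathbb E|\Pi W\ell(Y)|^2\le CN\operatorname{Lip}(\ell)^2$. By Lemma 2(a), the variances of the coordinates of $W\varphi^\circ(Y)$ sum to at most $CN\|\varphi^\circ\|_2^2$. For the mean, Lemma 1(c) gives
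$$|\Pi W\,\mathbb E\varphi^\circ(Y)|^2\le C\sum_j\Big(\int\varphi^\circ(p_j-p^*)\Big)^2\le CN\|\varphi^\circ\|_2^2 .$$
Now apply (5).

For the lower bound, let $v=xY+W\varphi(Y)$. Since $W_{ii}=0$, Lemma 2(b) gives $\operatorname{Var}v_i\ge c(x^2+\|\varphi\|^2\sum_jW_{ij}^2)$. Also
$$\mathbb E|\Pi v|^2\ge\sum_i\operatorname{Var}v_i-\operatorname{Var}(\mathbf 1^\top v/\sqrt n).$$
The last variance is at most $C(x^2+\|\varphi\|^2)$, by Lemma 2(a) for $\varphi^\circ$ and the Poincaré inequality for the other terms. It is absorbed when $N$ is large.

For (9), consider the sphere $nx^2+N\|\varphi\|^2=1$ in the space $\mathbb R\times\mathcal S_{\bar m}$ of dimension $\bar m+4$. At each point of the sphere, (5) shows that $|\Pi v|$ is a Lipschitz function of $U$ with constant $C\bar m^{3/2}N^{-1/2}=o(1)$. By (8), its mean lies in a fixed interval $[2c,C]$. It deviates from the mean by more than $c$ with probability at most $2\exp(-c'N/\bar m^3)$.

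Take a net of the sphere with a small constant radius and at most $e^{C\bar m}$ points. Since $N/\bar m^3\ge\bar m/c_0^4$, the union bound over the net tends to zero if $c_0$ is small. Because $v$ is linear in $(x,\varphi)$, the upper bound extends from the net to the sphere, and then so does the lower bound. ∎

### S3 Calibration and feedback

Let $\gamma=b/\tau^2$. Gaussian conditioning gives
$$Z=\gamma\{Y-\alpha\mathbf 1-Wf(Y)\}+\epsilon,\qquad\epsilon\sim N(0,(1-\gamma b)I).\tag{10}$$
The vector $\epsilon$ is independent of $U$, and hence of $Y$. Put $f_>=\sum_{\nu>\bar m}\theta_\nu(f)e_\nu$. By (6), (8) and $s\ge2$,
$$\|f_>\|_2^2\le C/N,\qquad|\Pi Wf_>(Y)|=O_{\mathbb P}(1).\tag{11}$$

**Lemma 4.** *As $N\to\infty$, both $\hat\gamma-\gamma$ and $\hat b-b$ are $O_{\mathbb P}(n^{-1/2})$.*

*Proof.* Let $Y^\perp$ be the residual of $Y$ on the other regressors. By (9), $|Y^\perp|^2\ge cn$ with probability tending to one. By (10) and (11),
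$$\hat\gamma-\gamma=\frac{\langle Y^\perp,\ \epsilon-\gamma\Pi Wf_>(Y)\rangle}{|Y^\perp|^2}=O_{\mathbb P}(n^{-1/2}).$$
The residual vector of the regression is the projection of $\epsilon-\gamma\Pi Wf_>(Y)$ onto a $Y$-measurable subspace of codimension at most $\bar m+5=O(n^{1/4})$. Hence $\hat v=1-\gamma b+O_{\mathbb P}(n^{-1/2})$. Since $\gamma\ge c$, the claim for $\hat b$ follows. ∎

**Lemma 5.** *If $c_1$ is small enough, then as $F\to\infty$, for every $m\ge1$,*
$$\sum_{\nu>m}\{\tilde\theta_\nu-\theta_\nu(f)\}^2=O_{\mathbb P}\Big(\frac1{mF}\Big).$$

*Proof.* Let $S(\chi)=T_1(\chi)-bT_0(\chi)-T_2(\chi f')$. Take the vector field $u$ from the proof of Lemma 2(a) with $\varphi_j=w_j\chi$, and regard it as a function of $Z$ for fixed $V$. Its divergence is $bT_0(\chi)$, and $Z^\top u=T_1(\chi)-T_2(\chi f')$. Thus $S(\chi)=\delta(u)$.

We have $\sum_jw_j^2=1/F$. Therefore (3) gives the first bound below, and the Poincaré inequality with Lemma 1(a) gives the second:
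$$\mathbb ES(\chi)^2\le C\|\chi\|_2^2/F,\qquad\operatorname{Var}T_2(\chi)\le C\|\chi\|_2^2/F.\tag{12}$$
Gaussian integration by parts also gives
$$\mathbb ET_2(\chi)=b\sum_jw_j\,\mathbb E[\chi(Y_j)(MW)_{jj}].\tag{13}$$

Put $\hat B_Q=T_2(\mathbb 1_Q)$ and $B_Q=\mathbb E\hat B_Q$. By (13), (4), Lemma 1(b) and $\sum_jw_j\kappa_j=1$, we have $B_Q\ge2c_1\Delta$ for a small constant $c_1$. Let $B_Q^+=\max(\hat B_Q,c_1\Delta)$, and let $d_Q$ be the value of $f'$ at the midpoint of $Q$. Then
$$\begin{aligned}\hat d_Q-d_Q-\frac{S(\mathbb 1_Q)}{B_Q}={}&S(\mathbb 1_Q)\Big(\frac1{B_Q^+}-\frac1{B_Q}\Big)+\frac{d_Q(\hat B_Q-B_Q^+)}{B_Q^+}\\&+\frac{T_2(\mathbb 1_Q(f'-d_Q))}{B_Q^+}-\frac{(\hat b-b)T_0(\mathbb 1_Q)}{B_Q^+}.\end{aligned}$$

Write $X_Q=|\hat B_Q-B_Q|$, so that $\mathbb EX_Q^2\le C\Delta/F$. Recall that $\Delta\asymp F^{-1/2}$. We bound the four terms in turn.

- The first is at most $C|S(\mathbb 1_Q)|X_Q/\Delta^2$ in absolute value. By (12), this has mean $O(1/(F\Delta))=O(\Delta)$.
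- The second vanishes unless $X_Q\ge c_1\Delta$. It is therefore at most $CX_Q^2/\Delta^2$, which has mean $O(\Delta)$.
- The numerator of the third has mean at most $\Lambda\Delta B_Q$ in absolute value, by (13). Its standard deviation is $O(\Delta\sqrt{\Delta/F})$, by (12). Since $B_Q/B_Q^+\le1+X_Q/(c_1\Delta)$, the third term has absolute mean $O(\Delta)$.
- The absolute values of the fourth terms, multiplied by $\Delta$ and summed over $Q$, total at most $C|\hat b-b|\sum_jw_j\le C|\hat b-b|\sqrt{n/F}$. This is $O_{\mathbb P}(F^{-1/2})$ by Lemma 4, which applies because $N\ge cF$.

Also $|f'-d_Q|\le\Lambda\Delta$ on $Q$. It follows that on $[-1,1]$,
$$\sum_Q\hat d_Q\mathbb 1_Q-f'=\sum_Q\frac{S(\mathbb 1_Q)}{B_Q}\mathbb 1_Q+\varrho,\qquad\|\varrho\|_1=O_{\mathbb P}(F^{-1/2}).$$
Insert this in (2) and use the linearity of $S$. We obtain
$$|\tilde\theta_\nu-\theta_\nu(f)|\le\nu^{-1}\{|S(\chi_\nu)|+\|\varrho\|_1\},\qquad\chi_\nu=\sum_Q\frac{\mathbb 1_Q}{B_Q}\int_Q\cos\frac{\nu\pi(y+1)}2\,dy.$$
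The functions $\chi_\nu$ are deterministic and bounded by $1/(2c_1)$. Square, sum over $\nu>m$, and apply (12). ∎

### S4 Proof of Theorem 1

Let $N$ and $F$ be as in Algorithm 1. Since $K$ is fixed, $R(N,F)\asymp R_{\mathcal A}$. The set $\bar{\mathcal F}$ is bounded, so the first claim is trivial when $N$ is below any given constant. Assume that $N$ is large, so that $m\le\bar m$.

Work with dataset $k_N$ and write $f=f_{k_N}$. By (2),
$$f=\text{const}+f_{\rm lo}+f_{\rm mid}+f_>,\qquad f_{\rm lo}\in\mathcal S_m,\qquad f_{\rm mid}=\sum_{m<\nu\le\bar m}\theta_\nu(f)e_\nu .$$
By (10), the response in the exposure step equals
$$\text{const}\cdot\mathbf 1+Wf_{\rm lo}(Y)+W(f_{\rm mid}-\tilde f)(Y)+Wf_>(Y)+(1-\gamma/\hat\gamma)U-\epsilon/\hat\gamma .$$
Project this onto the centered regressors, and bound the last four terms as follows.

- The projection of $\epsilon$ has squared norm $O_{\mathbb P}(m)$, since $\epsilon$ is independent of $Y$.
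- The terms containing $f_>$ and $U$ contribute $O_{\mathbb P}(1)$, by (11) and Lemma 4.
- By (9), $|\Pi W(f_{\rm mid}-\tilde f)(Y)|^2\le CN\|f_{\rm mid}-\tilde f\|_2^2$. The bound (9) is uniform, so it does not matter that $\tilde f$ may depend on the same data.

The lower bound in (9) now gives $\|\hat\varphi-f_{\rm lo}\|^2\le C\|f_{\rm mid}-\tilde f\|_2^2+O_{\mathbb P}(m/N)$. Together with (11), this yields
$$\|\hat\varphi+\tilde f-f\|^2\le C\|f_{\rm mid}-\tilde f\|_2^2+O_{\mathbb P}(m/N).$$
Because $F\le CN$, we have $m/N\asymp R(N,F)$.

If $F<N^{(2s-1)/(2s+1)}$, then $\tilde f=0$, and (6) gives $\|f_{\rm mid}\|_2^2\le Cm^{-2s}\le CR(N,F)$.

Otherwise $F$ is large and $m\ge\sqrt{N/F}$. Lemma 5 and (5) give
$$\|f_{\rm mid}-\tilde f\|_2^2\le O_{\mathbb P}\Big(\frac1{mF}\Big)+C\|f_{k_F}-f_{k_N}\|^2=O_{\mathbb P}\big((NF)^{-1/2}+h^2\big),$$
and $(NF)^{-1/2}=R(N,F)$ in this case.

Finally, $\|f-f_0\|\le h$, and projection onto the closed convex set $\bar{\mathcal F}$ cannot increase the distance to $f_0$. This proves the first claim.

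Apply the first claim also to $\mathcal A=\{0\}$ with $h=0$. With probability at least $1-\varepsilon$, the convex set in step 5 contains $f_0$. On that event, $\|\hat f-f_0\|$ is at most $\|\hat f_{\mathcal A}-f_0\|$, and also at most the diameter bound $2t\sqrt{R_0}$. This proves the second claim. ∎

### S5 Proof of Theorem 2

Set $\alpha_k=0$ and $b_k=\sigma_k=1$ for all $k$. We perturb the spillover function simultaneously in a set $\mathcal B$ of datasets and hold the others fixed. Stack the networks in $\mathcal B$ into a block-diagonal matrix $W$. It satisfies Assumption 1, and its indices are $N=\sum_{\mathcal B}N_k$ and $F=\sum_{\mathcal B}F_k$.

**Step 1: hypotheses.** Let $m=8\lceil\min\{\sqrt{N/F},N^{1/(2s+1)}\}\rceil$. Then
$$m^2F\le CN,\qquad m^{2s+1}\le CN,\qquad m/N\ge R(N,F).$$
Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$. Let $0<A\le c_2\sqrt{m/N}$, with $c_2$ small. For $\beta\in\{0,1\}^m$, define the odd function
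$$g_\beta(y)=A\sum_{i=1}^m\beta_i\{\psi(my-i+1)-\psi(-my-i+1)\}.$$
Put $\eta=Am\sup|\psi'|$, $\lambda=a+\eta$ and $f_\beta(y)=\lambda y+g_\beta(y)$. Since $Am^s\le Cc_2$, every $f_\beta$ lies in $\mathcal F$ when $c_2$ is small. Since $s\ge2$, we also have
$$\eta^2\le CA.\tag{14}$$

**Step 2: an exact formula for the divergence.** Fix $\beta$ and drop it from the notation. Let $P_f$ be the law of the stacked data under $f$, and let $P_*$ be their law under $y\mapsto\lambda y$. Put
$$G=(I-\lambda W)^{-1}W\ge0,\qquad H=\operatorname{diag}g'(Y).$$
Then $I-WD=(I-\lambda W)(I-GH)$ and $MW=(I-GH)^{-1}G$. Moreover, $\|G\|_{\rm F}^2\le CN$, and $\eta\|G\|_{\rm op}\le1/2$ for small $c_2$.

The change-of-variables formula gives, under $P_f$,
$$\log\frac{dP_f}{dP_*}=\tfrac12|Wg(Y)|^2+V^\top Wg(Y)+\log\det(I-GH).$$
Gaussian integration by parts gives
$$\mathbb E[V^\top Wg(Y)]=\mathbb E\operatorname{tr}(MWH)=\sum_{r\ge1}\mathbb E\operatorname{tr}(GH)^r.$$
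On expanding the log-determinant, the first-order terms cancel:
$$\operatorname{KL}(P_f\|P_*)=\tfrac12\mathbb E|Wg(Y)|^2+\sum_{r\ge2}\Big(1-\frac1r\Big)\mathbb E\operatorname{tr}(GH)^r.\tag{15}$$

**Step 3: bounding the terms.** Since $f$ is odd, $Y$ and $-Y$ have the same law, so $\mathbb Eg(Y_j)=0$. Lemma 2(a) gives $\mathbb E|Wg(Y)|^2\le CNA^2$.

We have $|\operatorname{tr}(GH)^r|\le\|GH\|_{\rm F}^2\|GH\|_{\rm op}^{r-2}$. The terms with $r\ge4$ therefore total at most $CN\eta^4\le CNA^2$, by (14).

For $r=2,3$, let $q$ be the marginal density of $Y$. Here $\tau^2=2$, and direct differentiation gives, for $l\ne j$,
$$\partial_j\log q=-\tfrac12\{U_j-f'(Y_j)(W^\top U)_j\}-f''(Y_j)(MW)_{jj},$$
$$\partial_l\partial_j\log q=-\tfrac12[(I-WD)^\top(I-WD)]_{jl}-f''(Y_j)f''(Y_l)(MW)_{jl}(MW)_{lj}.$$
The first expression has bounded second moment, and the second is bounded. Integrating by parts in $y_j$ and $y_l$ gives
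$$|\mathbb E\,g'(Y_j)g'(Y_l)|\le CA^2\qquad(j\ne l).$$
If three indices are not all equal, one of them occurs exactly once. Integrating by parts in that coordinate and using (14) gives
$$|\mathbb E\,g'(Y_i)g'(Y_j)g'(Y_l)|\le CA\eta^2\le CA^2 .$$
Since $G\ge0$, the off-diagonal terms for $r=2,3$ total at most $CA^2(\operatorname{tr}G^2+\operatorname{tr}G^3)\le CNA^2$.

The diagonal terms total at most $C\eta^2\sum_jG_{jj}^2$. Using $(W^r)_{jj}\le\omega_j$,
$$G_{jj}=\sum_{r\ge2}(a+\eta)^{r-1}(W^r)_{jj}\le\kappa_j/a+C\eta\,\omega_j .$$
They are therefore at most $C(F\eta^2+N\eta^4)$. This is at most $CNA^2$, because $F\eta^2\le Cm^2FA^2\le CNA^2$. In summary,
$$\operatorname{KL}(P_f\|P_*)\le CNA^2\le Cc_2^2\,m.\tag{16}$$

**Step 4: testing.** The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides the zero vector and $J\ge2^{m/8}$ further vectors $\beta$, with pairwise Hamming distances at least $m/8$. The corresponding functions are at mutual distance at least $cA$.

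We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that $J\ge2$, that $J+1$ hypotheses are $2x$-separated, and that each has divergence at most $(\log J)/16$ from one reference hypothesis among them. Then every estimator errs by at least $x$, under some hypothesis, with probability at least $1/4$. By (16), this applies when $c_2$ is small. So every estimator has error at least $cA$ with probability at least $1/4$ under some $f_\beta$.

First take $\mathcal B=\mathcal A$ and $A=c_2\sqrt{m/N}$. All functions in $\mathcal A$ coincide, and we obtain the lower bound $cR_{\mathcal A}$ for the squared error.

Next, if $h>0$, take $\mathcal B=\{0\}$ and $A=c_2\min(h,\sqrt{m/N})$, and give every source the function $\lambda y$. Then $\|f_k-f_0\|=\|g_\beta\|\le\sqrt2A\le h$, and we obtain the lower bound $c\min(h^2,R_0)$.

The larger of the two bounds is at least half their sum. ∎

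### S6 Proofs of the corollaries and Theorem 3

For an undirected graph, $W$ is conjugate by a diagonal matrix to a symmetric matrix of norm one. Hence $(W^r)_{jj}\le(W^2)_{jj}$ for $r\ge2$, and so $\kappa_j\asymp(W^2)_{jj}$. For a $d$-regular graph this gives $N=n/d$ and $F\asymp n/d^2$. Theorems 1 and 2 then yield Corollary 1.

In Corollary 2, $N_0\asymp F_0\asymp n_0$, with constants that also depend on the degree bound. For the source,
$$F_1\asymp N_1/d\le N_1^{(2s-1)/(2s+1)}\le n_0 .$$
The pooled indices are therefore of orders $N_1$ and $n_0$. Substituting these into $R$ gives the three rates.

For Theorem 3, apply Theorem 1 to each dataset as its own target. With probability at least $1-(K+1)\varepsilon$, we have $\|\hat f_{\{k\}}-f_k\|\le t\sqrt{R_k}$ for all $k$. On this event, $\|\hat f_{\{k\}}-\hat f_{\{0\}}\|$ differs from $\|f_k-f_0\|$ by at most $r_k$, which proves (i). Both $\hat f$ and $f_0$ lie within $t\sqrt{R_0}$ of $\hat f_{\{0\}}$, which proves (ii). ∎
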